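# Minimax Estimation of the Central Quantile Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately a $d$-dimensional central quantile subspace can be estimated at a given quantile level, with a fixed number of predictors. We assume that, on a ball, the predictor density and the conditional distribution function are Hölder smooth of order $s>1$, together with density lower bounds and a rank condition. We construct an estimator whose risk is at most $n^{-\rho}$ up to logarithmic factors, where
$$\rho=\min\Big\{\frac12,\ \frac{s^2}{2s+d},\ \frac{4s-2}{4s+d-1}\Big\}.$$
It uses $s$ and the bounds defining the model, but not $d$, and it needs no independence or linearity condition on the predictors. For $s\ge3/2$ and sufficiently large model bounds, we prove that this exponent cannot be improved, even if the predictors are known to be standard normal.

**Key words and phrases:** Central quantile subspace, Dimension reduction, Higher-order estimation, Minimax rate.

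## 1. Introduction

Sufficient dimension reduction (Li 1991, Cook 1998) looks for a few linear combinations of $X\in\mathbb R^p$ that retain what $X$ says about $Y\in\mathbb R$. When a single quantile level $\tau\in(0,1)$ matters, the target is the central quantile subspace of Luo et al. (2014),
$$\mathcal S_\tau=\cap\{\operatorname{span}(\beta):Q_\tau(Y\mid X)=Q_\tau(Y\mid\beta^\top X)\text{ almost surely}\}.\tag{1.1}$$

Several estimators are available. Kong & Xia (2012) treat the single-index case. Following the average derivative method of Chaudhuri et al. (1997), Kong & Xia (2014) prove root-$n$ consistency of a composite outer product of gradients when the quantile functions have smoothness above $3p/2+3$. Luo et al. (2014) derive the efficient score. Christou (2020) obtains root-$n$ consistency under the linearity condition and further regularity conditions, given a root-$n$ estimate of the central subspace. Lee & Hilafu (2022) avoid smoothing by minimizing the quantile martingale difference divergence (QMDD). Their Theorem 1 gives consistency without a rate. It assumes that $d=\dim\mathcal S_\tau$ is known, that the projections of $X$ on $\mathcal S_\tau$ and $\mathcal S_\tau^\perp$ are independent, and that the criterion is minimized exactly at $\mathcal S_\tau^\perp$.

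In this paper, we replace these three assumptions by local smoothness and nondegeneracy conditions, and we strengthen consistency to a rate. Put
$$\rho_1=\frac{s^2}{2s+d},\qquad \rho_2=\frac{4s-2}{4s+d-1},\qquad\rho=\min(1/2,\rho_1,\rho_2).\tag{1.2}$$
Under Condition 1 below, Theorem 1 attains $n^{-\rho}$ up to logarithms for every $s>1$. Theorem 2 gives a matching lower bound for $s\ge3/2$ and large model bounds. The exponent does not involve $p$. The lower bound uses standard normal predictors, so neither independence nor linearity can improve the exponent. To our knowledge, this minimax exponent was not previously known.

Our tools have several sources. Refining a gradient-based pilot goes back to Hristache et al. (2001). Expanding a functional and estimating the resulting products follows Birgé & Massart (1995) and Kerkyacharian & Picard (1996). Hyperbolic truncation is due to Smolyak (1963) and, for functional estimation, to Robins et al. (2008). Separate subsamples for the factors appear in Newey & Robins (2018). Zhang et al. (2026) develop higher-order estimators for the related problem of quantile treatment effects. Our lower bounds build on the mixture methods of Lepski et al. (1999) and Robins et al. (2009).

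Section 2 reviews QMDD. Section 3 constructs the estimator, Section 4 states the lower bound, and Section 5 lists open questions. The proofs follow in the supplementary material.

We use the following notation. $\mathbb B_d(r)$ is the closed ball of radius $r$ about zero in $\mathbb R^d$. With $\bar k=\lceil s\rceil-1$, the $C^s$ norm bounds the derivatives up to order $\bar k$ and the $(s-\bar k)$-Hölder seminorms of those of order $\bar k$. For subspaces with projection matrices $P$ and $P'$, the distance is $\mathcal D=\|P-P'\|_F/\sqrt2$. For equal dimensions this is the distance used by Lee & Hilafu (2022). We write $a\lesssim b$ if $a\le Cb$, with $C$ depending only on $p,s,\tau$ and the model bounds. Throughout, $n$ is large.

## 2. Review of QMDD

Let $y_\tau$ be the $\tau$-th quantile of $Y$, and let $W=\mathbf 1(Y\le y_\tau)-\tau$. Lee & Hilafu (2022) estimate $\mathcal S_\tau^\perp$ by minimizing, over semi-orthogonal $\beta$, the sample version of
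$$G_\tau(\beta)=-\mathbb E\{WW'\|\beta^\top(X-X')\|\},$$
where $(X',W')$ is an independent copy of $(X,W)$. For continuous $Y$ and square integrable $X$, we have $G_\tau\ge0$, with equality if and only if $\mathbb E(W\mid\beta^\top X)=0$ (Shao & Zhang 2014).

The probability $\mathbb P(Y\le y_\tau\mid X)$ may depend on directions outside $\mathcal S_\tau$. Hence independence alone does not place the minimizer at $\mathcal S_\tau^\perp$. To give an example, put $z_0=\min(\tau,1-\tau)/4$. Fix a distribution function $F_0$ with a smooth, compactly supported density, such that $F_0(z)=\tau+z$ for $|z|\le2z_0$.

**Proposition 1.** *Let $X\sim N(0,I_2)$ and $\varepsilon\sim F_0$ be independent, and let*
$$Y=z_0\tanh X_1+\{1+e^{2X_1(X_1+X_2)}\}\varepsilon .$$
*Then $\mathcal S_\tau=\operatorname{span}\{(1,0)^\top\}$, but the QMDD estimate of $\mathcal S_\tau$ converges in probability to $\operatorname{span}\{(1,-1)^\top\}$.*

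This does not contradict their theorem, whose condition (C2) excludes the example. It shows that (C2) is a substantive restriction. The example satisfies the next condition for every $s$, with $L$ large.

## 3. Central Quantile Subspace

Write $F(y\mid x)$ for the conditional distribution function and $Q(x)$ for its $\tau$-th quantile.

**Condition 1.** Let $s>1$, $1\le d<p$ and $L\ge1$.

(A1) $Q(x)$ is a function of $B^\top x$ for some $B\in\mathbb R^{p\times d}$ of rank $d$.

(A2) On $\mathbb B_p(4)$, $X$ has a density $f\ge1/L$ with $\|f\|_{C^s}\le L$, and $|Q|\le L$. On $\mathbb B_p(4)\times\mathbb R$, $\|F\|_{C^s}\le L$, and $\partial_yF(y\mid x)\ge1/L$ whenever $|y-Q(x)|\le1/L$.

(A3) The $d$-th largest eigenvalue of $\Gamma=\int_{\mathbb B_p(1)}\nabla Q\,\nabla Q^\top dx$ is at least $1/L$.

Let $\mathcal P(s,d,L)$ be the class of such laws. By the implicit function theorem, $Q$ has bounded $C^s$ norm on the ball. Every subspace in (1.1) contains the columns of $\Gamma$, so $\mathcal S_\tau=\operatorname{span}(B)$. No moments are assumed.

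### 3.1 Integrated Conditional Quantile

The main step is to estimate a weighted integral of a $d$-variate conditional quantile, using the observations selected by an indicator $T$.

**Condition 2.** The vector $(U,Y,T)$ takes values in $\mathbb R^d\times\mathbb R\times\{0,1\}$. On $\mathbb B_d(3)$, the measure $\mathbb P(T=1,U\in du)$ has a density bounded by $M$, and
$$\mathbb E[T\{\mathbf 1(Y\le y)-\tau\}\mathbf 1(U\in du)]=H(u,y)\,du,\qquad\|H\|_{C^s}\le M.$$
There is a function $g$ with $|g|\le M$ and $H(u,g(u))=0$, such that $\partial_yH(u,y)\ge1/M$ when $|y-g(u)|\le1/M$.

Let $w$ be a given bounded function supported in $\mathbb B_d(1)$. We estimate $\int wg$.

Take $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $K_h(u)=\prod_jh^{-1}K(u_j/h)$, and set
$$N=2s+d,\qquad h_0=(\log n/n)^{1/N},\qquad\epsilon=h_0^s,\qquad h_j=2^{-j}h_0 .$$
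Let $j_n$ be the first index with $h_{j_n}\le\epsilon$. Split the sample into a fixed number of equal parts, and let $\mathbb P_n$ average over the part in use.

**Step 1.** On the first part, let $\tilde g(u)$ be the smallest minimizer over $y\in\epsilon\mathbb Z\cap[-M-1,M+1]$ of the absolute value of
$$\hat H(u,y)=\mathbb P_n[TK_{h_0}(u-U)\{\mathbf 1(Y\le y)-\tau\}].$$
Put $\hat g=K_{h_0}*\tilde g$ on $\mathbb B_d(2)$.

**Step 2.** Let $Z=Y-\hat g(U)$, $G(u,z)=H(u,\hat g(u)+z)$ and $a_k(u)=\partial_z^kG(u,0)$ for $0\le k\le\bar k$. For $0\le j,l\le j_n$, define
$$\hat a_0(u;j,0)=\mathbb P_n[TK_{h_j}(u-U)\{\mathbf 1(Z\le0)-\tau\}],$$
$$\hat a_k(u;j,l)=\mathbb P_n[TK_{h_j}(u-U)\,h_l^{-k}K^{(k-1)}(-Z/h_l)],\qquad k\ge1 .$$
Only $l=0$ is used when $k=0$. Put $\bar a_0=0$. For $k\ge1$, let $\bar a_k=\hat a_k(\cdot\,;0,0)$, computed on the second part. Write $e_k=a_k-\bar a_k$.

**Step 3.** Fix an integer $l_0$ with $(s-1)(l_0+1)\ge s^2$. Define polynomials in $e_0,\dots,e_{\bar k}$ by $\Pi_0=0$ and
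$$\Pi_{t+1}=-\iota\Big\{e_0+\sum_{k=2}^{\bar k}\frac{\bar a_k+e_k}{k!}\,\Pi_t^k\Big\},\qquad\iota=\sum_{l=0}^{l_0}\frac{(-e_1)^l}{\bar a_1^{l+1}}.$$
The polynomial $\Pi_{\bar k}$ approximates the root $g-\hat g$ of $G(u,\cdot)$. Give $e_k$ the weight $1-k$. By induction, every monomial $e_{k_1}\cdots e_{k_J}$ of $\Pi_{\bar k}$ satisfies
$$\sum_{i=1}^J(1-k_i)\ge1.\tag{3.3}$$
Thus $\int w\Pi_{\bar k}$ is a finite sum of terms $\int\Omega\, e_{k_1}\cdots e_{k_J}$, with each $\Omega$ known from the first two parts.

**Step 4.** The only term with $J=1$ has the form $\int\Omega e_0$. Estimate it on a new part by $\mathbb P_n[T\,\Omega(U)\{\mathbf 1(Z\le0)-\tau\}]$. For $J\ge2$, form the increments
$$\hat\Delta_k(j,l)=\hat a_k(j,l)-\hat a_k(j-1,l)-\hat a_k(j,l-1)+\hat a_k(j-1,l-1)-\bar a_k\mathbf 1(j=l=0),$$
where terms with a negative index are zero. To a tuple $(j_i,l_i)_{i\le J}$ attach the exponents given by
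$$h_{j_i}=h_0^{\lambda_i},\qquad h_{\max(j_i,l_i)}=h_0^{\mu_i},\qquad\mathcal A=\sum_i(s-k_i)\mu_i .$$
Compute the $J$ factors on $J$ different new parts. Estimate the term by the sum of $\int\Omega\prod_i\hat\Delta_{k_i}(j_i,l_i)$ over the tuples with
$$\mathcal A\le R:=\min\{N/2+\min(s-1,s/2),\ N\rho_1,\ N\rho_2\}.\tag{3.4}$$

Let $\hat\Psi$ be $\int w\hat g$ plus the estimates of all the terms, truncated at $\pm M\|w\|_1$. Set $\hat\Psi=0$ if $\bar a_1<1/(2M)$ somewhere on $\mathbb B_d(1)$.

**Proposition 2.** *Let $s>1$. Under Condition 2, $\mathbb E|\hat\Psi-\int wg|\lesssim\|w\|_\infty r_n$, where*
$$r_n=n^{-1/2}+(\log n)^{C_0}(n^{-\rho_1}+n^{-\rho_2})$$
*and $C_0$ depends only on $s$ and $d$.*

### 3.2 Dimension Selection

Under Condition 1, $(X,Y,1)$ satisfies Condition 2 in dimension $p$, with $g=Q$. Apply Step 1 in that dimension to half of the sample, and call the result $\hat Q$. Let
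$$\hat\Gamma=\int_{\mathbb B_p(1)}\nabla\hat Q\,\nabla\hat Q^\top dx,$$
and let $\hat d$ be the number of its eigenvalues above $1/(2L)$. Collect the corresponding orthonormal eigenvectors in $\tilde B$ and the others in $\tilde B_0$. If $\hat d\in\{0,p\}$, we report $\operatorname{span}(\tilde B)$. Otherwise we continue, with $\hat d$ in place of $d$.

### 3.3 Estimation of the Central Quantile Subspace

Put $\hat g_*(u)=\hat Q(\tilde Bu)$ and
$$w(u)=\Big(\int_{\mathbb B_d(1)}\nabla\hat g_*\nabla\hat g_*^\top\Big)^{-1}\nabla\hat g_*(u)\,\mathbf 1(\|u\|\le1),$$
with $w=0$ if the matrix is singular. Let $v_0=0$, and let $v_1,\dots,v_{p-d}$ be the standard basis of $\mathbb R^{p-d}$. For $A\in\mathbb R^{d\times(p-d)}$, set
$$U=\tilde B^\top X+A\tilde B_0^\top X,\qquad T_a=\mathbf 1(\|\tilde B_0^\top X-v_a\|\le\delta),$$
where $\delta\in(0,1)$ is a small constant depending on $p,s,L$.

Let $g_a$ be the function $g$ of Condition 2 for $(U,Y,T_a)$. Let $\Psi(A)$ be the matrix with columns $\int w(g_a-g_0)$, $1\le a\le p-d$. We estimate it entrywise by the method of Section 3.1, and denote the result by $\hat\Psi(A)$.

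Put $I=\lceil\log_2n\rceil$. From the unused half of the sample, take disjoint blocks of sizes $n_i=\lfloor n/\{4(I-i+1)^2\}\rfloor$, $1\le i\le I$. Start at $A_0=0$. Using block $i$, let $A_i$ be the projection of $A_{i-1}+\hat\Psi(A_{i-1})$ onto $\{\|A\|_F\le1/\log n\}$. Our estimator is
$$\hat{\mathcal S}=\operatorname{span}(\tilde B+\tilde B_0A_I^\top).$$

**Theorem 1.** *Let $s>1$ and $1\le d<p$. Uniformly over $\mathcal P(s,d,L)$,*
$$\mathbb P(\hat d\ne d)\lesssim n^{-2},\qquad\mathbb E\,\mathcal D(\hat{\mathcal S},\mathcal S_\tau)\lesssim n^{-1/2}+(\log n)^{C_0}(n^{-\rho_1}+n^{-\rho_2}).$$
*In particular, the risk is $O(n^{-1/2})$ if*
$$s>s_d:=\max\Big\{\frac{1+\sqrt{1+2d}}2,\ \frac{d+3}4\Big\}.$$

**Remark 1.** Condition 1 is not nested with the earlier assumptions. Lee & Hilafu (2022) need no smoothness of the conditional law and no tuning parameters. Kong & Xia (2014) need much more smoothness of the quantile function than $s_d$, but little smoothness of the densities. Our threshold depends on $d$ alone, and it is below 2 for $d\le3$.

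## 4. Minimax Lower Bound

Let $\mathcal P_0(s,d,L)$ consist of the laws in $\mathcal P(s,d,L)$ with $X\sim N(0,I_p)$. For these laws, the independence and linearity conditions hold for every subspace.

**Theorem 2.** *Let $s\ge3/2$ and $1\le d<p$. There are $L_0,c>0$ such that, for $L\ge L_0$ and large $n$, every estimator $\tilde{\mathcal S}$ satisfies*
$$\sup_{\mathcal P_0(s,d,L)}\mathbb P\Big[\mathcal D(\tilde{\mathcal S},\mathcal S_\tau)\ge c\big\{n^{-1/2}+(\log n)^{-4s-2}(n^{-\rho_1}+n^{-\rho_2})\big\}\Big]\ge\frac14 .$$

**Corollary 1.** *Let $L$ be sufficiently large.*

1. *For $s\ge3/2$, the minimax risks over $\mathcal P(s,d,L)$ and $\mathcal P_0(s,d,L)$ are both $n^{-\rho}$ up to powers of $\log n$.*
2. *For $d\ge2$, uniform root-$n$ estimation over either class is possible if $s>s_d$ and impossible if $1<s<s_d$.*

For $s<3/2$, the second statement follows by applying Theorem 2 at smoothness $3/2$, which is below $s_d$ when $d\ge2$.

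**Remark 2.** Each term of (1.2) is the smallest for some $(s,d)$. For instance, $\rho=\rho_1=4/9$ at $(2,5)$, and $\rho=\rho_2=2/5$ at $(4,20)$. The exponent $\rho_1$ arises when the conditional density oscillates on a scale finer than the error in estimating the quantile. The exponent $\rho_2$ arises when oscillations of the quantile are correlated with those of the conditional density.

## 5. Conclusion

We have determined the minimax exponent for the central quantile subspace over the Hölder classes of Condition 1 with $s\ge3/2$. Several questions remain. For $1<s<3/2$ we prove the upper bound but not its optimality. The logarithmic factors are not matched, and root-$n$ estimability at $s=s_d$ is undecided. The estimator uses $s$ and $L$, and we have not studied it numerically. Adaptation to $s$ and a growing number of predictors are also open.

## Supplementary Material

### S1. Proof of Proposition 1

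Clearly $Q(x)=z_0\tanh x_1$. With $t=X_1+X_2$,
$$\mathbb P(Y\le0\mid X)-\tau=-\frac{z_0\tanh X_1}{1+e^{2X_1t}} .$$
Given $t$, the density of $X_1$ is proportional to $e^{-x^2+xt}$. Dividing it by $1+e^{2xt}$ gives an even function of $x$; this is the symmetrization of Barker (1965). Hence $\mathbb P(Y\le0\mid t)=\tau$. Since $Y$ has a positive density near zero, $y_\tau=0$, and $G_\tau$ vanishes at $\pm(1,1)^\top/\sqrt2$.

Every zero of $G_\tau$ is orthogonal to $\mathbb E(WX)$, and $\mathbb E(WX_1)<0$. So there is no other zero on the unit circle.

The sample criterion converges pointwise in probability, by consistency of the sample quantile and the law of large numbers for V-statistics. Its Lipschitz constant is at most $n^{-2}\sum_{i,j}\|X_i-X_j\|=O_p(1)$. The convergence is therefore uniform, and the minimizer converges up to sign to $(1,1)^\top/\sqrt2$. ∎

### S2. Proof of Proposition 2

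**Lemma 1.** *Under Condition 2, with probability $1-O(n^{-2})$, on $\mathbb B_d(2)$,*
$$\|\hat g-g\|_\infty\lesssim\epsilon,\qquad\|\nabla\hat g-\nabla g\|_\infty\lesssim h_0^{s-1},\qquad\|\hat g\|_{C^s}\lesssim1,$$
*and on $\mathbb B_d(1)$, $\|e_k\|_\infty\lesssim h_0^{s-k}$ for $0\le k\le\bar k$.*

*Proof.* The bias of $\hat H$ is $O(\epsilon)$. Apply Bernstein's inequality on a polynomially fine net in $u$ and on the grid in $y$. Since $\hat H$ is Lipschitz in $u$ with a polynomial constant, $|\hat H-H|\lesssim\epsilon$ uniformly over $u\in\mathbb B_d(5/2)$ and the grid, with the stated probability. Hence $|H(u,\tilde g(u))|\lesssim\epsilon$.

Monotonicity in $y$ gives $|H(u,y)|\ge M^{-1}\min(|y-g(u)|,M^{-1})$, so $|\tilde g-g|\lesssim\epsilon$. The implicit function theorem gives $\|g\|_{C^s}\lesssim1$. Write
$$\hat g=K_{h_0}*g+K_{h_0}*(\tilde g-g).$$
The derivatives of order $k$ of the last term are $O(h_0^{s-k})$. The bounds on $\hat g$ follow.

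Consequently $\|G\|_{C^s}\lesssim1$ and $|a_0|\lesssim\epsilon$. The function $\partial_zG$ is the joint density of $(U,Z)$ on $\{T=1\}$. For $k\ge1$, integration by parts gives
$$\mathbb E\,\hat a_k(u;j,l)=\{(K_{h_j}\otimes K_{h_l})*\partial_z^kG\}(u,0),\tag{S1}$$
and similarly $\mathbb E\,\hat a_0(\cdot\,;j,0)=K_{h_j}*a_0$. So $\bar a_k$ has bias $O(h_0^{s-k})$. Its summands are $O(h_0^{-d-k})$, with second moments $O(h_0^{1-d-2k})$. Bernstein's inequality on a net bounds its stochastic error by $O(h_0^{s-k+1/2}+h_0^{2s-k})$. ∎

The next lemma shows that rule (3.4) keeps only products of small variance.

**Lemma 2.** *Let $J\ge2$, and let integers $0\le k_i<s$ satisfy (3.3). Let $1\le\lambda_i\le\mu_i$, with $\mu_i=\lambda_i$ if $k_i=0$. For nonempty $S\subset\{1,\dots,J\}$, put*
$$\mathcal V_S=\sum_{i\notin S}(s-k_i)\mu_i+\sum_{i\in S}\Big\{\frac{N-d\lambda_i}2-\Big(k_i-\frac12\Big)_+\mu_i\Big\}+\frac d2\max_{i\in S}\lambda_i .$$
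*If $\mathcal A\le R$, then $\mathcal V_S\ge R$.*

*Proof.* If $k_i\ge1$, then (3.3) forces at least $k_i$ of the indices to have $k=0$. Hence $s^2\ge R\ge\mathcal A\ge k_is+(s-k_i)\mu_i$, and so
$$\mu_i\le s\quad\text{whenever }k_i\ge1.\tag{S2}$$

Fix an ordering of the $\lambda_i$. Use as nonnegative coordinates their successive gaps, the gap between the smallest and 1, and the differences $\mu_i-\lambda_i$ for $k_i\ge1$. Then $\mathcal A$ is affine with positive coefficients, so $\{\mathcal A\le R\}$ is a simplex. On it $\mathcal V_S$ is affine, and it suffices to check the vertices. At a vertex, either all $\lambda_i=1$, or $\mu_i=\lambda_i\in\{1,\lambda\}$ for all $i$ and some $\lambda>1$. Let $S'=\{i\in S:\lambda_i>1\}$ and $l=|S'|$.

*Case $l\le1$.* Here
$$\mathcal V_S=\frac d2+\sum_{i\notin S}(s-k_i)\mu_i+\sum_{i\in S}\{s-(k_i-1/2)_+\mu_i\}.$$
By (S2), the $i$-th summand is at least $s(1-k_i)$. If $k_i\ge1$, it exceeds this value by at least $\min(s-1,s/2)$. If all $k_i=0$, the summands total at least $2s$. In either case, (3.3) gives $\mathcal V_S\ge N/2+\min(s-1,s/2)\ge R$.

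*Case $l\ge2$.* Put $\gamma=l(s-1)+1$. If all $k_i$ vanish on $S'$, then $\mathcal A\ge ls\lambda\ge(\gamma+1)\lambda$. Otherwise $\lambda\le s$, by (S2). By (3.3), at least $1-\sum_{S'}(1-k_i)$ indices outside $S'$ have $k_i=0$, and each contributes at least $s\ge\lambda$ to $\mathcal A$. Hence $\mathcal A\ge\gamma\lambda$.

In both situations,
$$\mathcal V_S=\mathcal A+\frac{d\lambda}2+\sum_{i\in S}\Big\{\frac N2(1-\lambda_i)+\frac{\lambda_i}2\mathbf 1(k_i\ge1)\Big\}\ge\gamma\lambda+\frac{(d+1)\lambda}2-\frac{lN(\lambda-1)}2 .$$
The right side has slope $3/2-l-(l-1)d/2<0$ in $\lambda$. At $\lambda_*=lN/(lN-d-1)$ it equals $R_l:=\gamma\lambda_*$. If $R_l\ge R$, then $\gamma\lambda\le\mathcal A\le R_l$ gives $\lambda\le\lambda_*$, and so $\mathcal V_S\ge R_l\ge R$.

It remains to check $R_l\ge R$. We have $R_2=N\rho_2$. Let $l\ge3$, $\sigma=s-1$ and $\beta=(d+1)/N<1$, so that $R_l=l(l\sigma+1)/(l-\beta)$. If $\sigma\le1$, then $R_l\ge3\sigma+1\ge s^2$. If $\sigma\ge1$, then
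$$(R_l-R_2)(l-\beta)(2-\beta)=(l-2)\big[\sigma\{2l-\beta(l+2)\}-\beta\big]\ge0.\qquad∎$$

*Proof of Proposition 2.* Take $\|w\|_\infty\le1$. By truncation, the exceptional event of Lemma 1 contributes $O(n^{-2})$ to the risk. Condition on the first two parts of the sample, outside that event. Then $a_1\ge1/M$, and every $\Omega$ is bounded.

Let $z_*=g-\hat g=O(\epsilon)$. Taylor's formula gives $\sum_{k\le\bar k}a_kz_*^k/k!=O(\epsilon^s)$. Also $|\iota-1/a_1|\lesssim h_0^{(s-1)(l_0+1)}\le\epsilon^s$. By induction, $|\Pi_t|\lesssim\epsilon$ and
$$|z_*-\Pi_{t+1}|\lesssim\epsilon|z_*-\Pi_t|+\epsilon^s.$$
Hence $|z_*-\Pi_{\bar k}|\lesssim\epsilon^s$.

The term with $J=1$ is estimated without bias and with variance $O(1/n)$. Consider a term with $J\ge2$. The means of all the increments of a factor sum to a smoothed version of $e_k$, which by (S1) is within $O(\epsilon^{s-k})$ of $e_k$. Both versions are $O(\epsilon^{1-k})$. By (3.3), replacing every factor by its smoothed version changes the term by $O(\epsilon^s)$.

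Fix a tuple. Let $\eta_i(u)$ and $c_i(u,u')$ be the mean and covariance function of its $i$-th increment. We have
$$|\eta_i|\lesssim h_0^{(s-k_i)\mu_i}.$$
For $j_i=l_i=0$, this follows from Lemma 1. Otherwise, use $\partial_z^{k_i}G\in C^{s-k_i}$ and the vanishing moments in the variable with the smaller bandwidth; convolution in the other variable is bounded in supremum norm. Therefore a discarded tuple has mean $O(h_0^{\mathcal A})=O(h_0^R)$.

Since $1/n\le h_0^N$, the second moments of the kernels give
$$|c_i|\lesssim\sigma_i^2:=h_0^{N-d\lambda_i-(2k_i-1)_+\mu_i},\qquad\int_{\mathbb B_d(1)}|c_i(u,u')|\,du'\lesssim\sigma_i^2h_0^{d\lambda_i}.$$
For the second bound, the kernels at $u$ and $u'$ have disjoint supports when $\|u-u'\|_\infty>4h_{j_i}$, and the covariance is then $O(1/n)$. By independence of the factors, the variance of a retained tuple is
$$\sum_{S\ne\emptyset}\iint\Omega(u)\Omega(u')\prod_{i\in S}c_i(u,u')\prod_{i\notin S}\eta_i(u)\eta_i(u')\,du\,du'\lesssim\sum_{S\neq\emptyset}h_0^{2\mathcal V_S}\lesssim h_0^{2R}.$$
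Here we integrated the covariance with the largest $\lambda_i$ and applied Lemma 2.

There are $O((\log n)^{2J})$ tuples. The total error is thus $O(n^{-1/2}+(\log n)^Ch_0^R)=O(r_n)$. ∎

### S3. Proof of Theorem 1

By Lemma 1 in dimension $p$, with probability $1-O(n^{-2})$ we have $\|\nabla\hat Q-\nabla Q\|_\infty\lesssim n^{-c}$ for some $c>0$. Condition on the first half of the sample, on this event. By Weyl's inequality $\hat d=d$. By the Davis–Kahan theorem,
$$\mathcal S_\tau=\operatorname{span}(\tilde B+\tilde B_0A_*^\top),\qquad\|A_*\|_F\lesssim n^{-c}.$$
With $g_*(u)=Q(\tilde Bu)$, (A1) gives $Q(\tilde Bu+\tilde B_0v)=g_*(u+A_*v)$. Hence
$$\tilde B^\top\Gamma\tilde B\preceq\operatorname{vol}\{\mathbb B_{p-d}(1)\}\int_{\mathbb B_d(1)}\nabla g_*\nabla g_*^\top+o(1)I_d .$$
The smallest eigenvalue of the left side is at least $1/L-o(1)$. It follows that $\|w\|_\infty\lesssim1$ and $\int w\nabla g_*^\top=I_d+o(1)$, with constants free of $\delta$.

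Let $\|A\|_F\le1/\log n$ and $E=A_*-A$. Put $x(u,v)=\tilde B(u-Av)+\tilde B_0v$. This map has Jacobian one in absolute value and sends $\mathbb B_d(3)\times\mathbb B_{p-d}(2)$ into $\mathbb B_p(4)$. The function $H$ for $(U,Y,T_a)$ is
$$H_a(u,y)=\int_{\|v-v_a\|\le\delta}f(x(u,v))\{F(y\mid x(u,v))-\tau\}\,dv .$$
The integrand changes sign at $y=g_*(u+Ev)$. So $H_a(u,\cdot)$ has a unique root $g_a(u)$, which lies between the extreme values of $g_*(u+Ev)$ over $\|v-v_a\|\le\delta$. These values differ by $o(1)$. Hence (A2) implies Condition 2, with $M$ depending only on $p,s,L,\delta$. Moreover,
$$|g_a(u)-g_*(u)-\nabla g_*(u)^\top Ev_a|\le C\big(\delta\|E\|_F+\|E\|_F^{\min(s,2)}\big),$$
with $C$ free of $\delta$. For a small fixed $\delta$ and large $n$, we conclude that $\|\Psi(A)-E\|_F\le\|E\|_F/2$.

The projection is nonexpansive and fixes $A_*$, and block $i$ is independent of $A_{i-1}$. Proposition 2 therefore gives
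$$\mathbb E\|A_i-A_*\|_F\le\tfrac12\,\mathbb E\|A_{i-1}-A_*\|_F+Cr_{n_i}.$$
Since $r_{n_i}\lesssim(I-i+1)^Cr_n$, summation yields $\mathbb E\|A_I-A_*\|_F\lesssim2^{-I}+r_n\lesssim r_n$. Finally, $\mathcal D(\hat{\mathcal S},\mathcal S_\tau)\lesssim\|A_I-A_*\|_F$, and $\mathcal D$ is bounded on the exceptional event.

Both $\rho_1$ and $\rho_2$ exceed $1/2$ exactly when $s>s_d$. ∎

### S4. Proof of Theorem 2

#### S4.1 A family of laws

Let $X\sim N(0,I_p)$. Write $u=(x_1,\dots,x_d)$ and $u^\theta=(x_1+\theta x_{d+1},x_2,\dots,x_d)$. Fix a nonzero smooth function $g_0$ supported in $\mathbb B_d(1)$, with small $C^s$ norm. Fix $\omega\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and put $\kappa(z)=\omega(z/z_0)$.

Let $q(x)$ and $m(x,z)$ have small $C^s$ norms, with $m=0$ for $|z|>z_0$. With $z=y-g_0(u)$, define
$$F(y\mid x)=F_0(z)+m(x,z)-\nu(x)\kappa(z),\qquad\nu(x)=q(x)+m(x,q(x)).\tag{S3}$$
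Its $y$-derivative is at least $1/2$ for $|z|\le2z_0$ and equals $F_0'(z)$ elsewhere. At $z=q(x)$ it takes the value $\tau$. Thus (S3) is a conditional distribution function with $Q=g_0(u)+q(x)$, and (A2) holds for large $L$. Its likelihood ratio to the reference law $q=m=0$ is $1+\ell$, where
$$\ell=\partial_zm-\nu\kappa',\qquad\int\ell\,dz=0 .$$

In each construction below, $Q$ is a function of $u$ under $H_0$ and of $u^\theta$ under $H_1$. Also $\nabla Q$ converges uniformly on $\mathbb B_p(1)$ to the gradient of $x\mapsto g_0(u)$. A nonzero compactly supported function is not constant along any direction, so (A3) holds for large $L$.

The two subspaces are at distance $\theta/\sqrt{1+\theta^2}$. By the usual testing argument, it suffices to find, for each of the three rates, a $\theta$ of at least that order and two mixtures whose total variation distance is at most $1/2$.

Put $D_0(x)=g_0(u^\theta)-g_0(u)$. For the parametric rate, take $m=0$ and $q\in\{0,D_0\}$. The chi-square divergence per observation is $O(\theta^2)$, so $\theta=cn^{-1/2}$ works.

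For the other rates, let $\Lambda=\log n$, $\mathcal X=[-\Lambda,\Lambda]^p$ and $\chi(x)=\prod_i\omega(x_i/\Lambda)$. All the $X_i$ lie in $\mathcal X$ with probability tending to one. Choose $\phi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\phi^2(\cdot-j)=1$, and put $\phi_j(u)=\phi(u/h-j)$. From here on, $\epsilon=h^s/\Lambda$, with $h$ specified below.

#### S4.2 The exponent $\rho_1$

The two hypotheses will differ only in the phase of a rapid oscillation, which we hide by a random shift. Garban & Sepúlveda (2020) study a related loss of information for a field observed modulo a period. We compare the mixtures by a polymer expansion (see Kotecký & Preiss 1986), and prove the required bound directly.

*Construction.* Set
$$h=n^{-1/(2s+d)},\qquad b=\epsilon/\Lambda^3,\qquad\theta=b^s/\Lambda^2=n^{-\rho_1}\Lambda^{-4s-2},\qquad r=\lceil\Lambda\rceil .$$
Let the $\xi_j$ be independent, each the average of $r+2$ independent uniform variables on $[-1,1]$. Their density is $C^r$, and its $k$-th derivative has $L^1$ norm at most $(r+2)^k$ for $k\le r$. Put
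$$\zeta=\epsilon\sum_j\xi_j\phi_j^2,\qquad D(x)=(g_0+\zeta)(u^\theta)-(g_0+\zeta)(u).$$
Let $\psi$ be smooth and 1-periodic, with $\psi(0)=0$ and $\psi=1$ on $[3/8,5/8]$. Define
$$m_\alpha(x,z)=-\chi(x)D(x)\,\omega\Big(\frac z{2\epsilon}\Big)\,\psi\Big(\frac{z-\zeta(u)}b+\alpha\Big).$$
Under $H_0$, take $(q,m)=(\zeta,m_0)$. Under $H_1$, take $(q,m)=(\zeta+D,m_{1/2})$.

We have $\|\zeta\|_{C^s}\lesssim1/\Lambda$. Writing $D$ as an integral over $[0,\theta]$ shows that the derivatives of order $k$ of $\chi D$ are $O(\theta\Lambda h^{-k})$. Those of $m_\alpha$ are therefore $O(\theta\Lambda b^{-k})$, and $\|m_\alpha\|_{C^s}\lesssim1/\Lambda$. So both hypotheses have the form (S3).

On $\mathcal X$ we have $|\zeta|\le\epsilon$ and $|D|\le b/8$. Hence $m_0(x,\zeta)=0$ and $m_{1/2}(x,\zeta+D)=-D$. It follows that $\nu=\zeta$ on $\mathcal X$ under both hypotheses. For real $\alpha$ and complex $t$, define
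$$\ell(\xi,\alpha,t)=\partial_zm_\alpha-(\zeta+\epsilon t)\kappa'.$$
The hypotheses correspond to $t=0$, with $\alpha=0$ and $\alpha=1/2$.

*Cell likelihoods.* Let $\mathcal J$ index the cubes $h(j+[0,1)^d)$ that meet $[-\Lambda,\Lambda]^d$. Let $1+\delta_j(\xi,\alpha,t)$ be the product of $1+\ell$ over the observations with $x\in\mathcal X$ and $u$ in cube $j$. It depends only on the $\xi_k$ with $\|k-j\|_\infty\le2$.

Fix $\eta>0$ with $e\eta\,9^{2d}2^{9^d}\le1/2$. We claim that, with probability tending to one under $H_0$, all $X_i$ lie in $\mathcal X$ and
$$|\delta_j(\xi,\alpha,t)|\le\eta\quad\text{for all }j\in\mathcal J,\ \|\xi\|_\infty\le1,\ \alpha\in\mathbb R,\ |t|\le1.\tag{S4}$$

Indeed, $|\ell|\lesssim b^{s-1}\mathbf 1(|z|\le4\epsilon)+\epsilon$, which is $O(n^{-c})$. Condition on the true coefficients. Since $\int\ell\,dz=0$, the mean and variance of the sum of $\log(1+\ell)$ over a cell are at most a constant times
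$$nh^d(\epsilon^{2s-1}+\epsilon^2)\lesssim nh^d\epsilon^2=\Lambda^{-2}.$$
This is the only use of $s\ge3/2$. By Bernstein's inequality, a deviation of any fixed size has probability $O(e^{-c\Lambda^2})$. The number of cells is polynomial in $n$. In each cell, the parameters range over a bounded set of fixed dimension, and the sum is Lipschitz in them with a polynomial constant. A net and a union bound prove (S4).

From now on, fix data satisfying (S4).

*Hiding the phase.* For $\gamma\subset\mathcal J$, put
$$\Phi_\gamma=\prod_{j\in\gamma}\delta_j,\qquad W_\gamma(\alpha)=\mathbb E_\xi\Phi_\gamma(\xi,\alpha,0).$$
Let $\pi$ be the joint density of the at most $5^d|\gamma|$ coefficients involved. Adding a real number $t$ to all of them adds $\epsilon t$ to $\zeta$ on these cells and leaves $D$ unchanged, because $\sum_j\phi_j^2=1$. Therefore
$$W_\gamma(\alpha+\epsilon t/b)=\int\Phi_\gamma(\xi,\alpha,t)\,\pi(\xi+t\mathbf 1)\,d\xi .$$

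Differentiate $r$ times at $t=0$. The function $\Phi_\gamma$ is a polynomial in $t$. By (S4) and Cauchy's estimate, its $k$-th derivative is at most $k!\,\eta^{|\gamma|}$ in modulus. The $k$-th derivative of $\pi(\cdot+t\mathbf 1)$ has $L^1$ norm at most $\{(r+2)5^d|\gamma|\}^k$. Leibniz's rule gives
$$\|W_\gamma^{(r)}\|_\infty\le\eta^{|\gamma|}(Cr|\gamma|\,b/\epsilon)^r .$$
As $W_\gamma$ is real and 1-periodic, each of its derivatives has a zero in every period. Hence $\|W_\gamma'\|_\infty\le\|W_\gamma^{(r)}\|_\infty$. Using $|\gamma|^r\le r^re^{|\gamma|}$ and $b/\epsilon=\Lambda^{-3}$, we obtain
$$\|W_\gamma'\|_\infty\le(e\eta)^{|\gamma|}(C/\Lambda)^r.\tag{S5}$$

*Summing over cells.* For $\mathcal I\subset\mathcal J$, let
$$\mathcal Z_{\mathcal I}(\alpha)=\mathbb E_\xi\prod_{j\in\mathcal I}\{1+\delta_j(\xi,\alpha,0)\}.$$
The two mixture likelihood ratios are $\mathcal Z_{\mathcal J}(0)$ and $\mathcal Z_{\mathcal J}(1/2)$. Call $j$ and $j'$ adjacent if $\|j-j'\|_\infty\le4$. Expand the product over subsets of cells. Each expectation factors over the connected components of the subset, so
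$$\mathcal Z_{\mathcal J}'=\sum_{\gamma\text{ connected}}W_\gamma'\,\mathcal Z_{\mathcal J\setminus\bar\gamma},$$
where $\bar\gamma$ consists of $\gamma$ and its neighbors.

Since $1+\delta_j\ge1/2$, we have $0<\mathcal Z_{\mathcal J\setminus\bar\gamma}\le2^{9^d|\gamma|}\mathcal Z_{\mathcal J}$. At most $9^{2dl}$ connected sets of size $l$ contain a given cell, as one sees by traversing a spanning tree. By (S5) and the choice of $\eta$,
$$\sup_\alpha|(\log\mathcal Z_{\mathcal J})'(\alpha)|\le|\mathcal J|(C/\Lambda)^r\to0 .$$
The ratio of the two mixture densities thus tends to one uniformly on an event whose $H_0$-probability tends to one. Their total variation distance tends to zero.

#### S4.3 The exponent $\rho_2$

*Construction.* Now set
$$h=(n\Lambda)^{-2/(4s+d-1)},\qquad\theta=h^{2s-1}/\Lambda^3\ge n^{-\rho_2}\Lambda^{-4}.$$
Let the $\xi_j$ be independent random signs, and let $\Xi=\sum_j\xi_j\phi_j$. Under both hypotheses, take
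$$m(x,z)=\epsilon^{-1}\chi(x)D_0(x)\,\Xi(u)\,z\,\omega(z/h).$$
Its derivatives of order $k$ are $O(h^{s-k}/\Lambda)$, so $\|m\|_{C^s}\lesssim1/\Lambda$. Take $q=\epsilon\Xi$ under $H_0$ and $q=D_0$ under $H_1$.

On $\mathcal X$ we have $|D_0|\le\epsilon$ and $|q|\le h$. There the two functions $\nu$ are
$$\nu_0=\epsilon\Xi+D_0\Xi^2,\qquad\nu_1=D_0+\epsilon^{-1}D_0^2\Xi .$$
Because $\sum_j\phi_j^2=1$,
$$\nu_0-\nu_1=(\epsilon-D_0^2/\epsilon)\sum_j\xi_j\phi_j+D_0\sum_{j\ne k}\xi_j\xi_k\phi_j\phi_k.\tag{S6}$$

Color $j$ by its class modulo 2. Bumps of the same color have disjoint supports. Assign each monomial in (S6) to the color of one of its signs. Pass from $\nu_1$ to $\nu_0$ in $2^d$ steps, adding the monomials of one color at a time. Every intermediate $1+\ell$ is a valid likelihood ratio on $\mathcal X$. It suffices to show that consecutive mixtures are at total variation distance $o(1)$.

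*One step.* We may observe a Poisson sample of mean size $2n$, restricted to $x\in\mathcal X$, since the original sample can be simulated from it with error $o(1)$. Reveal the signs of the other colors. The two intensities then have the form
$$\Big(1+\sum_j\xi_ja_j\Big)d\mu,\qquad\Big(1+\sum_j\xi_ja_j'\Big)d\mu,$$
where $j$ runs over the current color and $\mu$ is within a factor 2 of the reference intensity. The functions $a_j$ and $a_j'$ have $\mu$-integral zero and vanish unless $u\in\operatorname{supp}\phi_j$. They satisfy
$$|a_j|+|a_j'|\lesssim h^{s-1}\mathbf 1(|z|\le2h)+h^s,\qquad|a_j-a_j'|\lesssim h^s .$$
Let $p_j\lesssim h^d$ be the probability that $u\in\operatorname{supp}\phi_j$. In $L^2(\mu)$,
$$\|a_j\|^2+\|a_j'\|^2\lesssim np_jh^{2s-1}\lesssim1/\Lambda,\qquad\|a_j-a_j'\|^2\lesssim np_jh^{2s}.$$
Here we used $2(d+2s-1)\ge4s+d-1$.

Both mixtures are products over the regions $j$. On region $j$, the first has likelihood ratio
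$$\mathcal L_j=\tfrac12\Big\{\prod(1+a_j)+\prod(1-a_j)\Big\}$$
with respect to the Poisson law of intensity $\mu$, the products running over the observed points. Define $\mathcal L_j'$ likewise. The exponential formula gives $\mathbb E_\mu\mathcal L_j\mathcal L_j'=\cosh\langle a_j,a_j'\rangle$. Therefore
$$\mathbb E_\mu(\mathcal L_j-\mathcal L_j')^2=\sum_{k\ge1}\frac{\|a_j^{\otimes2k}-a_j'^{\otimes2k}\|^2}{(2k)!}\lesssim(np_j)^2h^{4s-1}.$$

On the event $\{\sum a_j^2\le1\}$, with the sum taken over the observed points, the arithmetic–geometric mean inequality gives $\mathcal L_j\ge\prod(1-a_j^2)^{1/2}\ge e^{-1}$. Since $a_j^2\le n^{-c}$ and $\|a_j\|^2=o(1)$, the Poisson Chernoff bound shows that the complement has probability at most $\exp(-n^c/2)$ under either mixture.

The squared Hellinger distance on region $j$ is thus at most $C(np_j)^2h^{4s-1}+2\exp(-n^c/2)$. There are polynomially many regions, and $\sum_jp_j\le1$. By subadditivity, the total squared Hellinger distance is at most
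$$Cn^2h^{d+4s-1}+o(1)=C\Lambda^{-2}+o(1),$$
uniformly in the revealed signs. This proves the third bound and completes the proof of Theorem 2. ∎
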